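\documentclass[letterpaper,aps,pra,amsmath,preprint]{revtex4}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand*{\Im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\nm}[1]{\lVert#1\rVert}
\newcommand*{\exv}[1]{\langle#1\rangle}
\newcommand*{\bra}[1]{\langle#1\rvert}
\newcommand*{\ket}[1]{\lvert#1\rangle}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\HS}{\mathrm{HS}}

\begin{document}
\title{A short proof of the finite-error bounds on multiparameter Hamiltonian estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kura and Ueda showed that the time needed to estimate a spherical $m$-parameter Hamiltonian of a $d$-level system within an error $\delta$ lies between the orders $\sqrt{md}/\delta$ and $md/\delta$, for both sequential and parallel schemes.
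We give an elementary proof with explicit constants.
The lower bound follows from reversing the sign of one parameter at a time.
For the upper bound, we transfer the whole parameter vector to the momentum of a wave packet and measure it once.
The same calculation covers both schemes and needs neither tomography nor iteration.
A separate short argument recovers their bound on the number of parallel channels.
\end{abstract}
\maketitle

\section{Introduction}
A single frequency can be estimated within an error $\delta$ in a time of order $1/\delta$, which is known as the Heisenberg limit~\cite{GLM}.
With many unknown parameters, one also asks how the time grows with their number $m$ and with the dimension $d$ of the system.
The quantum Fisher information answers this question in the limit of many repetitions~\cite{Humphreys,Yuan}, but it does not by itself supply a procedure that works at a given finite error.

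Kura and Ueda~\cite{KU} treated the finite-error problem.
For the models that they call spherical, they bounded the minimal time resource $T$ as
\begin{equation}
 \Omega\bigl(\sqrt{md}/\delta\bigr)\le T\le O(md/\delta),
 \label{main}
\end{equation}
and they attained the upper bound both with one controlled channel and with many uncontrolled channels.
Their lower bound combines a growth estimate for the Fisher information with a biased Cram\'er-Rao inequality and the divergence theorem.
Their upper bound rests on optimal collective tomography of postselected states, repeated on finer and finer scales.
The sequential version cancels the current estimate by a simulated field, and the parallel version requires a further analysis through the Magnus expansion and trace formulas on the symmetric subspace.
Sharper results have since been found for particular models, including commuting phases~\cite{GD}, local Hamiltonians~\cite{HTFS,MFPT,ST} and the full model~\cite{He}.
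We know of no later proof of \eqref{main} for general models.

In this article, we prove \eqref{main} by a shorter route.
Let us explain the idea of the upper bound.
If the Hamiltonian $H_\theta$ is expanded in orthonormal traceless generators, then $\rho_x=I/d+H_x$ is a density matrix for small $x\in\mathbb{R}^m$, and its mean energy is
\begin{equation}
 \Tr\rho_xH_\theta=x\cdot\theta .
\end{equation}
A purification of $\rho_x$ that is held in place by the Zeno effect therefore acquires the phase $e^{-iTx\cdot\theta}$, whether or not the generators commute.
If $x$ is the position of an ancillary particle, this phase shifts the momentum of the particle by $-T\theta$.
The uncertainty of that momentum gives the upper bound.

The ingredients have precedents.
Reading a vector from a linear phase is the principle of Jordan's gradient algorithm~\cite{Jordan}, which has been applied to expectation values in Ref.~\cite{Huggins}.
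The closest metrological construction is that of G\'orecki and Demkowicz-Dobrza\'nski~\cite{GD}, who measure the momentum of a confined wave packet to estimate commuting phases.
The cosine profile that we use is standard in phase estimation~\cite{BDM}.
The Zeno effect~\cite{MS} has been used for Hamiltonian learning in Ref.~\cite{Zeno}, and mean energies of chosen states serve as linear measurements of $\theta$ in Refs.~\cite{ST,Conlon}.
What we add is the coherent use of the family $\rho_x$, which makes the commuting picture apply to every model.
Our lower bound joins Assouad's hypercube method~\cite{Assouad}, already used for Hamiltonians in Ref.~\cite{MFPT}, to the argument of Farhi and Gutmann~\cite{FG}, whose relevance was noted in Ref.~\cite{KU}.

Section~\ref{sec:pre} fixes the setting and states the theorem.
The lower bound is proved in Sec.~\ref{sec:lower} and the upper bounds in Sec.~\ref{sec:upper}.
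Particular models are discussed in Sec.~\ref{sec:comp}.

\section{Preliminaries}
\label{sec:pre}
We work in the setting of Ref.~\cite{KU}.

\subsection{Hamiltonian Model}
A model is a family of Hamiltonians on $\mathbb{C}^d$, $d\ge2$, of the form
\begin{equation}
 H_\theta=\sum_{j=1}^m\theta_jX_j,\qquad
 X_j=X_j^\dagger,\quad \Tr X_j=0,\quad \Tr X_jX_k=\delta_{jk}.
\end{equation}
We write $\nm{\cdot}$ for the norm of a vector and for the operator norm, and $\nm{\cdot}_\HS$ for the Hilbert-Schmidt norm.
Put
\begin{equation}
 c=\Bigl\lVert\sum_jX_j^2\Bigr\rVert,\qquad \kappa=\min\{1,\sqrt c\}.
\end{equation}
The model is \emph{spherical} if $\sum_jX_j^2\propto I$, in which case $c=m/d$.
For a unit vector $\ket q$, possibly entangled with an ancilla, the Schwarz inequality gives
\begin{equation}
 \sum_j\nm{X_j\ket q}\le\sqrt{mc},\qquad \nm{H_x\ket q}\le\sqrt c\,\nm x .
 \label{schwarz}
\end{equation}
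Since also $\nm{H_x}\le\nm{H_x}_\HS=\nm x$, we have $\nm{H_x}\le\kappa\nm x$.

\subsection{Estimation Procedure}
A \emph{channel} is a $d$-level system driven by $H_\theta$, and the time resource $T$ is the driving time summed over all channels and repetitions.
Ancillae and operations independent of $\theta$ are free.
In the \emph{one-channel scheme with feedback}, such operations are inserted between prescribed intervals of evolution of a single channel.
In the \emph{many-channel scheme}, the channels evolve side by side without interruption, and one or more copies of the resulting probe state are measured afterwards.

One channel can simulate several with the same $T$, by swapping them in one after another.
Intermediate measurements and random choices can be purified.
Hence every procedure can be written as a pure state $\ket{q_\theta(t)}$, $0\le t\le T$, which starts from a fixed vector, evolves under $H_\theta\otimes I$ apart from fixed unitaries at fixed times, and is measured at $t=T$.

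\subsection{Success Criterion}
Given a search radius $E$ and a tolerance $\delta$, a procedure is \emph{successful} if its output $\theta^*$ satisfies
\begin{equation}
 \mathbb{P}\bigl[\nm{\theta^*-\theta}>\delta\bigr]\le0.05
 \qquad\text{whenever }\nm\theta\le E .
\end{equation}
With explicit constants, the result of Kura and Ueda reads as follows.

\begin{thm}
\label{th:main}
The following statements hold for every model.
\begin{enumerate}
\item[(a)] If $\delta\le E/5$, every successful procedure has $T\ge0.08\,m/(\sqrt c\,\delta)$.
\item[(b)] For all $E,\delta>0$, each of the two schemes contains a successful procedure with $T=10\kappa md/\delta$.
\item[(c)] If $\delta<E$, the many-channel scheme attains $T=O(md/\delta)$ with $O(m)$ copies of a probe state on at most $12Ed/\delta$ channels.
\end{enumerate}
In particular, for a spherical model and $\delta\le E/5$, the minimal time resource in either scheme obeys
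\begin{equation}
 0.08\,\frac{\sqrt{md}}{\delta}\le T\le10\,\frac{\min\{md,\;m^{3/2}d^{1/2}\}}{\delta}.
 \label{spherical}
\end{equation}
\end{thm}

The time bounds \eqref{main} and \eqref{spherical} use only parts (a) and (b).

\section{The Lower Bound on Hamiltonian Estimation}
\label{sec:lower}
On the vertices of a small cube, a successful procedure must find most signs of $\theta$.
We compare this requirement with the speed at which a sign can affect the state.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $b=5\delta/\sqrt m$ and $\theta\in\{-b,b\}^m$, so that $\nm\theta\le E$.
Let $\theta^{(j)}$ be $\theta$ with its $j$th sign reversed.
Between the fixed unitaries, the difference $\ket{u_j}=\ket{q_\theta}-\ket{q_{\theta^{(j)}}}$ obeys
\begin{equation}
 i\partial_t\ket{u_j}=H_{\theta^{(j)}}\ket{u_j}+2\theta_jX_j\ket{q_\theta}.
\end{equation}
It vanishes at $t=0$, and neither the first term nor the unitaries change its norm.
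By \eqref{schwarz},
\begin{equation}
 \sum_j\nm{u_j(T)}\le2b\int_0^T\sum_j\nm{X_j\ket{q_\theta(t)}}\,dt\le10\sqrt c\,\delta T .
 \label{speed}
\end{equation}

Guess the sign of $\theta_j$ to be that of $\theta_j^*$, counting zero as positive, and let $e_j(\theta)$ be the probability of a wrong guess.
Each wrong sign contributes at least $b^2$ to $\nm{\theta^*-\theta}^2$, so an estimate within $\delta$ has at most $m/25$ wrong signs.
Thus $\sum_je_j(\theta)\le m/25+0.05m=0.09m$ at every vertex.

The probabilities of an event in two pure states differ by at most the norm of the difference of the state vectors.
Therefore
\begin{equation}
 1-e_j(\theta)-e_j(\theta^{(j)})\le\nm{u_j(T)} .
\end{equation}
Summing over $j$, using \eqref{speed} and averaging over the vertices, we obtain $0.82m\le10\sqrt c\,\delta T$.
\end{proof}

Nothing has been assumed about the bias or the variance of the estimator.
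For nonspherical models, $m/(\sqrt c\,\delta)$ is also the order that follows from Theorem~1 of Ref.~\cite{KU}.
(The expression $c^{1/2}d/\delta^2$ displayed for this case in the preprint appears to be a misprint, since it exceeds the upper bound for small $\delta$.)

\section{Efficient Procedures for Hamiltonian Estimation}
\label{sec:upper}
We first describe an operation that both schemes perform at the same cost.
We then use it to prove parts (b) and (c).

\subsection{An operation common to the two schemes}
\label{ss:round}
Consider an ancillary register with a wave function $f(x)$, and assign a density matrix $\rho_x$ on $\mathbb{C}^d$ to each value of $x$.
A \emph{round} consists of three steps.
\begin{enumerate}
\item Controlled on $x$, take a channel and a $d$-level ancilla from a blank state to the purification $\ket{\psi_x}=\sum_k\sqrt{\rho_x}\ket k\otimes\ket k$.
\item Let the channel evolve for a time $\tau$.
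\item Undo step 1, and test whether the pair is in the blank state.
\end{enumerate}
On the branch where the test is passed, the wave function is multiplied by
\begin{equation}
 w(x)=\bra{\psi_x}e^{-i\tau H_\theta}\ket{\psi_x}=\Tr\rho_xe^{-i\tau H_\theta}.
\end{equation}

We may perform $r$ rounds consecutively on one channel.
We may also perform step 1 on $r$ channels, let all of them evolve at once, and regard step 3 as part of the final measurement.
The former belongs to the one-channel scheme and the latter to the many-channel scheme.
In both cases $T=r\tau$, and passing all tests leaves the register in the unnormalized state
\begin{equation}
 g(x)=w(x)^rf(x).
 \label{branch}
\end{equation}

\subsection{Estimation by a single momentum measurement}
\label{ss:momentum}
The time resource is governed by the range of mean values that the generators can take simultaneously.

\begin{thm}
\label{th:cube}
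Suppose that there are density matrices $\rho_x$, depending measurably on $x\in[-a,a]^m$, with $\Tr\rho_xX_j=x_j$ for all $j$.
Then each scheme contains a successful procedure with $T=10\sqrt m/(a\delta)$.
\end{thm}

\begin{proof}
Let the register be a particle in $\mathbb{R}^m$ with the normalized wave function
\begin{equation}
 f(x)=\prod_{j=1}^m\frac1{\sqrt a}\cos\frac{\pi x_j}{2a}
\end{equation}
on the cube $[-a,a]^m$ and $f=0$ outside it.
Perform $r=\lceil50T^2E^2\rceil$ rounds with $\tau=T/r$, measure the momentum $p$ of the particle, and output $\theta^*=-p/T$.

In the state $\rho_x$, the energy has mean $x\cdot\theta$ and variance at most $\nm{H_\theta}^2\le E^2$.
Applying $\abs{e^{-is}-1+is}\le s^2/2$ to the eigenvalues of $\tau(H_\theta-x\cdot\theta)$, we get $\abs{w(x)-e^{-i\tau x\cdot\theta}}\le\tau^2E^2/2$.
Since $\abs w\le1$, it follows that
\begin{equation}
 \abs{w(x)^r-e^{-iTx\cdot\theta}}\le r\tau^2E^2/2\le0.01 .
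 \label{zeno}
\end{equation}
Hence the state \eqref{branch} is within $0.01$ in norm of $g_0(x)=e^{-iTx\cdot\theta}f(x)$.

The state $g_0$ is $f$ with its momentum shifted by $-T\theta$.
In this state the mean of $\nm{p+T\theta}^2$ is therefore
\begin{equation}
 \int\nm{\nabla f}^2dx=\frac{\pi^2m}{4a^2}=\frac{\pi^2}{400}(T\delta)^2<0.025\,(T\delta)^2 .
\end{equation}
Let $Q$ project onto the momenta with $\nm{p+T\theta}\le T\delta$, which are those with $\nm{\theta^*-\theta}\le\delta$.
Markov's inequality gives $\nm{Qg_0}^2\ge0.975$, so that
\begin{equation}
 \nm{Qg}\ge\sqrt{0.975}-0.01>0.977 .
 \label{success}
\end{equation}
The probability of passing all tests and obtaining an estimate within $\delta$ is $\nm{Qg}^2>0.95$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take $a=1/(\kappa d\sqrt m)$.
On the cube we have $\nm{H_x}\le\kappa\nm x\le1/d$, so $\rho_x=I/d+H_x$ is a density matrix with $\Tr\rho_xX_j=x_j$.
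Theorem~\ref{th:cube} gives $T=10\kappa md/\delta$.
\end{proof}

This completes the proof of \eqref{main} for both schemes.
The search radius affects the number of rounds but not the time resource.
The continuous register is only a convenience: the many-channel probe has Schmidt rank at most $d^r$ between the channels and the ancillae, so a finite-dimensional ancilla suffices for that procedure and for its one-channel simulation.

\subsection{The many-channel scheme with fewer channels}
\label{ss:few}
The parallel form of the above procedure uses many channels, each for a very short time.
To reach the channel number of Ref.~\cite{KU}, we borrow from that work the idea of halving the error in stages, with the current estimate entering only the measurement.
In place of tomography, we use a qubit register and a sample mean, in the spirit of one-bit compressed sensing~\cite{PV}.

Let $\ket\phi$ be a uniformly random unit vector in $\mathbb{C}^d$, and write $\exv A=\bra\phi A\ket\phi$.
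We use the standard identity~\cite{Harrow}
\begin{equation}
 \Ex\,(\ket\phi\bra\phi)^{\otimes k}=\frac{\sum_{\pi\in S_k}P_\pi}{d(d+1)\dotsm(d+k-1)},
 \label{haar}
\end{equation}
where $P_\pi$ permutes the tensor factors.
For $k=2$, it shows that the vector $v=(\exv{X_1},\dotsc,\exv{X_m})$ satisfies $\Ex\,v_jv_l=\delta_{jl}/D$, where $D=d(d+1)\le\frac32d^2$.

\begin{lem}
\label{lem:step}
Let $\gamma=1/120$, $\tau=\gamma/E$, $\epsilon=2^{-n}E$ and $r=2^nd$, where $n\ge0$ is an integer.
There is a probe state on $r$ channels, evolved for the time $\tau$ without feedback, with the following property.
For each $\eta\in\mathbb{R}^m$, a measurement on it yields a vector $Y$ such that
\begin{equation}
 \nm{\Ex Y-(\theta-\eta)}\le\frac\epsilon4,\qquad
 \Ex\nm Y^2\le\frac{3m\epsilon^2}{2\gamma^2}
\end{equation}
whenever $\nm\theta\le E$ and $\nm{\theta-\eta}\le\epsilon$.
\end{lem}

\begin{proof}
Perform $r$ parallel rounds with a qubit register in the state $(\ket0+\ket1)/\sqrt2$, taking $\rho_0=I/d$ and $\rho_1=\ket\phi\bra\phi$.
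A record of the random vector $\phi$ is kept with the probe.
Begin the measurement by applying $e^{i\tau H_\eta}$ to every channel, and then carry out step 3.
The state \eqref{branch} becomes $(z_0^r\ket0+z^r\ket1)/\sqrt2$, where
\begin{equation}
 U=e^{i\tau H_\eta}e^{-i\tau H_\theta},\qquad z_0=\frac{\Tr U}{d},\qquad z=\exv U .
\end{equation}
If all tests are passed, measure $-\sigma_y$ on the register and call the outcome $y$.
Otherwise set $y=0$.
The first-order expansion in Appendix~\ref{app} gives
\begin{equation}
 \Ex[y\mid\phi]=-\Im\bigl[(\bar z_0z)^r\bigr]=r\tau\,v\cdot(\theta-\eta)+\xi,
 \qquad(\Ex\,\xi^2)^{1/2}\le24\gamma^2 .
 \label{linear}
\end{equation}

Put $Y=Dyv/(r\tau)$, and note that $r\tau=\gamma d/\epsilon$.
Then $\Ex Y-(\theta-\eta)=D\,\Ex[\xi v]/(r\tau)$.
The component of $v$ along any unit vector has mean square $1/D$, so the Schwarz inequality gives $\nm{\Ex[\xi v]}\le24\gamma^2/\sqrt D$.
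The bias is thus at most $24\gamma\epsilon\sqrt D/d\le30\gamma\epsilon=\epsilon/4$.
Finally, $\abs y\le1$ gives $\Ex\nm Y^2\le mD/(r\tau)^2\le3m\epsilon^2/(2\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $K=\lceil\log_2(E/\delta)\rceil$.
Form one probe state from $\lceil(3/2)^{K-n}\rceil$ independent copies of the $n$th probe of Lemma~\ref{lem:step}, for $n=0,\dotsc,K-1$.
The number of its channels is
\begin{equation}
 R\le\sum_{n=0}^{K-1}2\,(3/2)^{K-n}\,2^nd\le6\cdot2^Kd\le12Ed/\delta .
\end{equation}
Take $N=960m/\gamma^2$ copies of this state, so that $T=NR\tau=O(md/\delta)$.

Start from $\eta_0=0$.
At stage $n$, measure all copies of the $n$th probe with $\eta=\eta_n$, and add the sample mean of $Y$ to $\eta_n$ to obtain $\eta_{n+1}$.
These copies are independent of $\eta_n$.
Given $\nm{\theta-\eta_n}\le\epsilon=2^{-n}E$, Chebyshev's inequality shows that the sample mean deviates from $\Ex Y$ by more than $\epsilon/4$ with probability at most
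\begin{equation}
 \frac{24m}{\gamma^2N}\Bigl(\frac23\Bigr)^{K-n}=\frac1{40}\Bigl(\frac23\Bigr)^{K-n}.
\end{equation}
Otherwise $\nm{\theta-\eta_{n+1}}\le\epsilon/2$.
These probabilities add up to less than $0.05$ and $2^{-K}E\le\delta$, so the output $\theta^*=\eta_K$ is successful.
\end{proof}

\section{Comparison with previous results}
\label{sec:comp}
The following observations are not needed for Theorem~\ref{th:main}.

\subsection{Few-parameter estimation}
The bound $O(m^{3/2}d^{1/2}/\delta)$ in \eqref{spherical} was obtained in Ref.~\cite{KU} by modifying the sequential procedure.
Here it holds for both schemes, and it matches the lower bound when $m=O(1)$.

The lower bound can also be attained for large $m$.
Take $m$ qubits, $d=2^m$ and $X_j=Z_j/\sqrt d$, where $Z_j$ is the Pauli operator of the $j$th qubit.
This model is spherical, and the states $\rho_x=\prod_j(I+\sqrt d\,x_jZ_j)/d$ allow $a=1/\sqrt d$ in Theorem~\ref{th:cube}.
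Hence $T=10\sqrt{md}/\delta$ suffices, as one expects for independent qubits.

\subsection{Hamiltonian tomography and multiple phase estimation}
For large $m$, the procedure of Sec.~\ref{ss:momentum} improves on \eqref{main}, because $I/d+H_x$ needs to be positive only for most $x$.
We use the following inequality~\cite[Theorem~4.1]{Tropp}: for Hermitian $d\times d$ matrices $A_j$ and independent uniform signs $s_j$,
\begin{equation}
 \mathbb{P}\Bigl[\Bigl\lVert\sum_js_jA_j\Bigr\rVert\ge t\Bigr]\le2d\,e^{-t^2/(2\sigma^2)},
 \qquad\sigma^2=\Bigl\lVert\sum_jA_j^2\Bigr\rVert .
\end{equation}
Under the density $f^2$, the signs of the $x_j$ are independent and uniform given their moduli, and $A_j=\abs{x_j}X_j$ gives $\sigma^2\le a^2c$.
With $a^{-1}=d\sqrt{2c\ln(2\cdot10^6d)}$, the set where $\nm{H_x}>1/d$ thus has probability at most $10^{-6}$.
We put $\rho_x=I/d$ on this set.
The left-hand side of \eqref{zeno} is at most $2$ there, so the bound on $\nm{g-g_0}$ grows by at most $0.002$.
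The bound \eqref{success} becomes $0.975$, whose square still exceeds $0.95$.
Every spherical model therefore admits
\begin{equation}
 T=O\bigl(m\sqrt{d\log d}/\delta\bigr)
 \label{improved}
\end{equation}
in both schemes, if the number of channels is unrestricted.

For the full model, $m=d^2-1$, this gives $O(d^{5/2}\sqrt{\log d}/\delta)$ in place of $O(d^3/\delta)$.
For systems of qubits, He et al.~\cite{He} obtained this order at high precision, together with a matching lower bound, both up to logarithmic factors.
For the diagonal model, $m=d-1$, Eq.~\eqref{improved} gives $O(d^{3/2}\sqrt{\log d}/\delta)$.
The power of $d$ agrees with the optimum found in Ref.~\cite{GD}, where the errors are measured relative to a reference mode.

\section{Conclusion}
We have reproved the bounds of Kura and Ueda on the time resource for Hamiltonian estimation.
The lower bound reduces to the speed limit \eqref{speed}, and the upper bound to the Taylor estimate \eqref{zeno} and the kinetic energy of a particle in a box.
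The sequential and parallel procedures take the same time because they produce the same state \eqref{branch}.

The single momentum measurement pays for its simplicity with a large number of short rounds.
Section~\ref{ss:few} restores the original number of channels at the original time $O(md/\delta)$.
We have not determined whether the shorter time \eqref{improved} can be attained with that number of channels for every spherical model.

\appendix
\section{The derivation of (\ref{linear})}
\label{app}
Write $\nm Z_{L^k}=(\Ex\abs Z^k)^{1/k}$ for a function $Z$ of $\phi$.
For a matrix $A$, let $M(A)=\max\{\abs{\Tr A},\nm A_\HS\}$, which is a norm bounded by the trace norm.
By \eqref{haar}, $d^4\,\Ex\abs{\exv A}^4$ is at most a sum of $24$ terms, each the modulus of a product of traces over the cycles of a permutation.
A cycle of length $\ell$ contributes at most $M(A)^\ell$.
Hence
\begin{equation}
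 \nm{\exv A}_{L^2}\le\nm{\exv A}_{L^4}\le3M(A)/d .
 \label{moment}
\end{equation}

Put $\Delta=\theta-\eta$ and $U=I-i\tau H_\Delta+B$.
Differentiating $e^{isH_\eta}e^{-isH_\theta}$, we find
\begin{equation}
 B=-i\int_0^\tau\Bigl[(e^{isH_\eta}-I)H_\Delta e^{-isH_\theta}+H_\Delta(e^{-isH_\theta}-I)\Bigr]ds .
\end{equation}
The trace norm of a product is at most the product of the Hilbert-Schmidt norms, and $\nm{e^{isH_x}-I}_\HS\le\abs s\nm x$.
Since $\nm\Delta\le\epsilon$, $\nm\theta\le E$, $\nm\eta\le2E$ and $\tau\epsilon=\gamma d/r$, we obtain
\begin{equation}
 M(B)\le\frac32\tau^2E\epsilon=\frac{3\gamma^2d}{2r},\qquad
 M(U-I)\le\tau\epsilon+M(B)\le\frac{2\gamma d}{r}.
 \label{B}
\end{equation}

As $\abs{z_0},\abs z\le1$, we have $\abs{(\bar z_0z)^r-z^r}\le r\abs{z_0-1}$ and $\abs{z^r-1-r(z-1)}\le r^2\abs{z-1}^2/2$.
Moreover, $z_0-1=(\Tr B)/d$ and $z-1=-i\tau\,v\cdot\Delta+\exv B$.
The remainder in \eqref{linear} therefore satisfies
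\begin{equation}
 \abs\xi\le\frac rd\abs{\Tr B}+r\abs{\exv B}+\frac{r^2}2\abs{\exv{U-I}}^2 .
\end{equation}
By \eqref{moment} and \eqref{B}, $\nm\xi_{L^2}\le(\frac32+\frac92+18)\gamma^2=24\gamma^2$, as claimed.

\end{document}
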